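# Uniformly stable tensor train representation of Hankel functions on groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oseledets showed that if $H(x+y)$ has separation rank $r$, then $H(x_1+\dots+x_d)$ is a functional tensor train of rank $r$. We prove a stable form of this theorem on every amenable group. If $H(xy)$ is within $\varepsilon$ of separation rank $r$ uniformly on the whole group, then for all $d$ and $s\ge r$ there is a complex train of rank at most $s$ with uniform error $O(\sqrt r+r/\sqrt{s-r+1})\,\varepsilon$. In the class of amenable groups this order is optimal when $s$ is bounded by a fixed power of $r$. On commutative groups, including $\mathbb R$, rank $r$ gives error at most $7\sqrt r\,\varepsilon$, and rank $r^2+r$ gives error at most $69\varepsilon$. Entrywise quantics tensor train estimates follow for functions on the whole line and for periodic vectors.

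## 1. Introduction

This paper studies how the tensor train representation of a Hankel function survives a perturbation of its separation rank. A *functional tensor train* (FTT) with ranks at most $s$ is a product
$$
F(x_1,\dots,x_d)=G_1(x_1)G_2(x_2)\cdots G_d(x_d),
$$
where the core $G_k(x)$ is an $r_{k-1}\times r_k$ matrix, $r_0=r_d=1$ and $r_k\le s$. Throughout, $d\ge2$ and all functions are complex-valued.

Oseledets [1, Theorem 5] proved that if $H(x+y)$ is a sum of $r$ products $u_\alpha(x)v_\alpha(y)$, then $H(x_1+\dots+x_d)$ is an FTT with ranks at most $r$ and equal middle cores. Substituting binary digits for the variables gives the corresponding result for the *quantics* format (QTT) [1, Theorem 8]. The construction uses the separated representation $d-1$ times, so a small error in that representation may be amplified at every step.

We work on a group $\Gamma$, written multiplicatively. For $r\ge1$, call $H:\Gamma\to\mathbb C$ *$(r,\varepsilon)$-separable* if
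$$
|H(xy)-L(x,y)|\le\varepsilon\quad\text{for all }x,y\in\Gamma,\qquad L(x,y)=\sum_{\alpha=1}^r u_\alpha(x)v_\alpha(y). \tag{1}
$$
Neither boundedness nor regularity is assumed. Condition (1) is necessary for $H(x_1\cdots x_d)$ to be within $\varepsilon$ of an FTT with ranks $r$: set all middle variables equal to the identity.

We prove the converse, up to a factor that depends neither on $d$, nor on $H$, nor on the size of the group. Amenability refers to $\Gamma$ as a discrete group; all commutative, solvable and finite groups are amenable.

| Group | Ranks | Bound on the uniform error |
|---|---|---|
| amenable | $s\ge r$ | $11\big(\sqrt r+r/\sqrt{s-r+1}\big)\varepsilon$ |
| commutative | $r$ | $7\sqrt r\,\varepsilon$ |
| commutative | $r+m$, $m\ge1$ | $(5+64r/\sqrt m)\,\varepsilon$ |

For $\Gamma=\mathbb R$ and $\varepsilon=0$ we recover the theorem of [1]. The first line has optimal order for $r\le s\le r^D$, with any fixed $D$, even if all cores may be different. The examples showing this are noncommutative. On $\mathbb R$ with $s=r$ we prove a lower bound of order $r^{1/4}/\log r$ for infinitely many $r$, and the exact order there remains open.

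For general tensors, TT-SVD [2] controls the Frobenius error with a factor $\sqrt{d-1}$. In the maximum norm, Savostyanov [3] obtained for cross interpolation the factor $(r+1)^2(2r+\kappa r+1)^{\lceil\log_2d\rceil}$, where $\kappa$ measures conditioning. Osinsky [4] removed $\kappa$, leaving a factor polynomial in $d$ for fixed $r$. Lindsey's QTT construction [5] has a uniform error independent of $d$, but its rank is determined by a polynomial interpolation degree rather than by the separation rank.

The Adamyan–Arov–Krein theorem [6] answers the analogous question for Hankel operators on the half-line in the operator norm. The closest earlier work on (1) is that of Shulman [7], who proved stability of the Levi-Civita functional equation on amenable groups by approximating orbits with invariant subspaces. Qualitative stability is therefore not claimed as new. Our contribution is the optimal dependence on the two ranks, together with the stronger commutative estimates. Related averaging arguments for approximate representations appear in [8, 9]. On $\mathbb Z_2^n$, the usual passage from approximate rank to approximate Fourier sparsity loses a factor $n$; see [10].

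The proofs use the entrywise power trick of Alon [11] and Latała and Nayar [12], and Maurey's sampling method in $L^q$, as in [13]. The lower bound on $\mathbb R$ uses a variant of the addressing function (see [14]) and a Riesz product argument in the spirit of Méla [15].

## 2. Stable functional TT-decomposition

### 2.1. Exact cores

Write $\operatorname{rank}g$ for the rank of the kernel $g(xy)$. The construction of [1] carries over to any group. Suppose $\operatorname{rank}g=\rho\ge1$, and choose points such that the $\rho\times\rho$ matrix $C=[g(\hat x_i\hat y_j)]$ is nonsingular. Put
$$
a(x)=[g(x\hat y_j)]_j\,C^{-1},\qquad G(x)=[g(\hat x_ix\hat y_j)]_{ij}\,C^{-1},\qquad b(y)=[g(\hat x_iy)]_i .
$$
The skeleton identity reads $g(xy)=a(x)b(y)$. Taking $y=x'\hat y_j$ gives $a(xx')=a(x)G(x')$, and hence
$$
g(x_1\cdots x_d)=a(x_1)G(x_2)\cdots G(x_{d-1})b(x_d). \tag{2}
$$
It therefore suffices to approximate $H$ uniformly by one function $g$ of small rank. Formula (2) then serves all $d$. If $H$ is real, replacing $g$ by $\operatorname{Re}g$ gives real cores and at most doubles the ranks.

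### 2.2. Averaging a kernel of small rank

In Sections 2.2–2.5 the group is amenable. Let $B$ be the space of bounded functions on $\Gamma$. Fix a mean $M$ on $B$ that is invariant under left and right translations and under inversion [16]. For bounded functions and kernels, define the seminorms
$$
\|f\|_q=(M|f|^q)^{1/q},\qquad \|K\|_q=(M_xM_y|K(x,y)|^q)^{1/q}.
$$
The kernel $f(xy)$ has the same seminorm as $f$. The symbol $\|\cdot\|_\infty$ always denotes the supremum over all points.

Let $\mathcal H$ be the Hilbert space obtained from $(B,\|\cdot\|_2)$. A bounded kernel of finite rank has a representation with bounded factors, and $\|K\|_2$ is its norm in $\mathcal H\otimes\mathcal H$. Almost periodic functions are the continuous functions on the Bohr compactification $b\Gamma$, and on them $M$ is the Haar integral.

Define
$$
K_t(x,y)=K(xt,t^{-1}y),\qquad K^\natural(z)=M_tK(zt,t^{-1}),
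$$
whenever the function under the mean is bounded for each $z$. Invariance gives $M_tK_t(x,y)=K^\natural(xy)$.

**Lemma 1.** *Let $K$ be a bounded kernel of rank at most $\rho$, where $\rho\ge1$. Then*
$$
\|K^\natural\|_\infty\le\sqrt\rho\,\|K\|_2,\qquad \|K^\natural\|_\infty\le2\|K\|_{4\rho}. \tag{3}
$$
*Moreover, $K^\natural=f+f_0$, where $f$ is almost periodic and $\|f_0\|_2=0$. If $\Gamma$ is commutative, then $f=\sum c_\gamma\gamma$ is a series of unitary characters with $\sum|c_\gamma|\le\sqrt\rho\,\|K\|_2$.*

*Proof.* By invariance, $K^\natural(z)=M_tK(t^{-1},tz)$. This depends only on the class of $K$ in $\mathcal H\otimes\mathcal H$, so we may use a Schmidt decomposition $K=\sum_{\alpha\le\rho}\sigma_\alpha u_\alpha\otimes v_\alpha$. Let $(\pi(z)v)(t)=v(tz)$ and $\check u(t)=\overline{u(t^{-1})}$. Then
$$
K^\natural(z)=\sum_\alpha\sigma_\alpha\langle\pi(z)v_\alpha,\check u_\alpha\rangle=\langle\Pi(z)\xi,\eta\rangle .
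$$
Here $\Pi$ is a direct sum of copies of the unitary representation $\pi$, and $\|\xi\|\|\eta\|=\sum\sigma_\alpha\le\sqrt\rho\,\|K\|_2$. This proves the first inequality.

Split $\Pi$ into the closed span of its finite-dimensional subrepresentations and the orthogonal complement. The first part contributes an almost periodic function $f$. In the commutative case this part is an orthogonal sum of eigenspaces, and the bound on $\sum|c_\gamma|$ follows from the Cauchy–Schwarz inequality. On the second part, $\Pi\otimes\overline\Pi$ has no nonzero invariant vector. Since the weak mean of an orbit is invariant, $M|f_0|^2=0$.

Finally, the entrywise power $K^\rho$ has rank at most $\binom{2\rho-1}{\rho}\le4^\rho$, so $|K|^{2\rho}$ has rank at most $16^\rho$. Jensen's inequality and the first bound give
$$
|K^\natural|^{2\rho}\le(|K|^{2\rho})^\natural\le4^\rho\|K\|_{4\rho}^{2\rho}.\qquad\square
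$$

Now assume (1), and put $h=L^\natural$. This is well defined, because $L(zt,t^{-1})$ is within $\varepsilon$ of $H(z)$. We have
$$
\|H-h\|_\infty\le\varepsilon,\qquad |L(x,y)-h(xy)|\le2\varepsilon. \tag{4}
$$

### 2.3. Separating the unbounded part

Polynomials and growing exponentials lie outside the scope of Lemma 1. They must be split off without spending additional rank.

**Lemma 2.** *There are an integer $0\le r_0\le r$, a bounded kernel $L_0$ of rank at most $r_0$, and finite-dimensional spaces $U,V\subset B$, invariant under right and left translations respectively, with the following properties. Put*
$$
\mathcal T=U\otimes\mathbb C^\Gamma+\mathbb C^\Gamma\otimes V,\qquad g_\infty=h-L_0^\natural .
$$

1. *The kernel $\Delta=g_\infty(xy)-(L-L_0)$ belongs to $U\otimes B+B\otimes V$.*
2. *Every kernel in $g_\infty(xy)+\mathcal T$ has rank at most $r-r_0$.*

*Proof.* Write $L=u(x)^Tv(y)$. Choose a basis of $\mathbb C^r$ adapted to the two subspaces $\{\xi:u^T\xi\in B\}$ and $\{\eta:\eta^Tv\in B\}^\perp$, where $\perp$ denotes the annihilator. Using this basis and its dual, we may assume that the unbounded $u_\alpha$ are linearly independent modulo $B$, and likewise the unbounded $v_\alpha$. Set
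$$
U_\infty=\operatorname{span}\{u_\alpha:v_\alpha\notin B\},\qquad V_\infty=\operatorname{span}\{v_\alpha:u_\alpha\notin B\}.
$$

By (1), $V_\infty$ consists exactly of the functions $y\mapsto\varphi(H(\cdot\,y))$, where $\varphi$ is a linear functional on $\mathbb C^\Gamma$ vanishing on $B$. Replacing $y$ by $ty$ amounts to composing $\varphi$ with a translation. Hence $V_\infty$ is left invariant. Similarly, $U_\infty$ is right invariant. Put $U=U_\infty\cap B$ and $V=V_\infty\cap B$.

Let $L_0$ be the sum of the $r_0$ terms in which both factors are bounded. Let $L_1\in U_\infty\otimes V_\infty$ be the sum of the terms in which both are unbounded. The spaces $U$ and $V$ are spanned by the bounded factors of the remaining terms. Thus $L_\infty=L-L_0$ lies in $L_1+\mathcal T$, and every element of $L_1+\mathcal T$ has rank at most $r-r_0$.

The finite-rank kernels $\Delta^{(t)}=(L_\infty)_t-L_\infty$ are bounded by $2\varepsilon+2\|L_0\|_\infty$. The image of $\Delta^{(t)}$ in $(\mathbb C^\Gamma/U)\otimes(\mathbb C^\Gamma/V)$ therefore lies in $(B/U)\otimes(B/V)$. By invariance it also lies in $(U_\infty/U)\otimes(V_\infty/V)$. These two spaces intersect in zero, so $\Delta^{(t)}\in\mathcal T$.

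Let $I_U,I_V$ be projections onto $U,V$ given by interpolation at finitely many points. A kernel $K$ lies in $\mathcal T$ exactly when $((1-I_U)\otimes(1-I_V))K=0$. Each of these equations involves finitely many values of $K$, so they are preserved by means. They also show that a bounded element of $\mathcal T$ lies in $U\otimes B+B\otimes V$. Since $\Delta=M_t\Delta^{(t)}$, both assertions follow. $\square$

### 2.4. FTT on an amenable group

Fix an integer $k\ge0$. We first approximate $h$ in the mean square by a function of rank at most $r+k$.

By Lemma 1, $L_0^\natural=f+f_0$ with $f$ almost periodic and $\|f_0\|_2=0$. Since $h(xy)-L=L_0^\natural(xy)+\Delta-L_0$, estimate (4) gives
$$
\|f(xy)+\Delta-L_0\|_2\le2\varepsilon. \tag{5}
$$
The kernel $f(xy)$ is a uniform limit of finite-rank kernels with almost periodic factors. So (5) is an inequality in $\mathcal H\otimes\mathcal H$.

The spaces $U,V$ consist of almost periodic functions, since the translates of each element stay in a bounded subset of a finite-dimensional space. Let $P,Q$ be the orthogonal projections of $\mathcal H$ onto $L^2(b\Gamma)\ominus U$ and $L^2(b\Gamma)\ominus V$. Then $(P\otimes Q)\Delta=0$, and
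$$
(P\otimes Q)f(xy)=f(xy)-Z(x,y),
$$
where $Z\in\mathcal T$ is continuous on $b\Gamma\times b\Gamma$. The projection $P$ commutes with right translations, and $Q$ commutes with left translations. Hence $Z_t=Z$ for all $t$, that is, $Z(x,y)=g_1(xy)$ for an almost periodic function $g_1$.

Put $f'=f-g_1$. By (5), the kernel $f'(xy)$ is within $2\varepsilon$ of rank $r_0$ in the Hilbert–Schmidt norm. Its singular values $\lambda_1\ge\lambda_2\ge\dots$ therefore satisfy
$$
\sum_{i>r_0}\lambda_i^2\le4\varepsilon^2. \tag{6}
$$

Apply the Peter–Weyl theorem and take the SVD of each matrix Fourier coefficient. This gives an orthogonal expansion
$$
f'(z)=\sum_j n_j\sigma_j\langle\pi_j(z)\xi_j,\eta_j\rangle,\qquad\sigma_1\ge\sigma_2\ge\dots>0,
$$
where $\pi_j$ is irreducible of dimension $n_j$ and $\xi_j,\eta_j$ are unit vectors. By Schur orthogonality, the $j$th term has rank $n_j$ and contributes $n_j$ singular values equal to $\sigma_j$.

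Let $g_2$ be the longest initial sum whose total dimension $a$ is at most $r_0+k$. Then $\|f'-g_2\|_2^2=\sum_{i>a}\lambda_i^2$. If $a\ge r_0$ or $g_2=f'$, this is at most $4\varepsilon^2$. One of these alternatives always holds on a commutative group, where all $n_j=1$.

Otherwise, the next term covers the positions $a+1,\dots,r_0+k+1$ with a common value $\lambda$. By (6), $(k+1)\lambda^2\le4\varepsilon^2$, and the squared error is at most $4\varepsilon^2+r_0\lambda^2$.

Set $g=g_\infty+g_1+g_2$. By Lemma 2, $\operatorname{rank}(g_\infty+g_1)\le r-r_0$, so $\operatorname{rank}g\le r+k$. The function $h-g=f_0+f'-g_2$ is bounded, and
$$
\|h-g\|_2\le2\mu\varepsilon,\qquad
\mu=\begin{cases}1,&\Gamma\text{ commutative},\\ \sqrt{1+r/(k+1)},&\text{otherwise}.\end{cases}
$$

To pass to the uniform norm, consider $K=L-g(xy)$. By (4) this kernel is bounded, and
$$
\operatorname{rank}K\le2r+k,\qquad\|K\|_2\le4\mu\varepsilon,\qquad K^\natural=h-g. \tag{7}
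$$
The first inequality in (3) now gives
$$
\|H-g\|_\infty\le\big(1+4\mu\sqrt{2r+k}\,\big)\varepsilon. \tag{8}
$$
Given $s\ge r$, choose $k=\min(s-r,r)$. For $s\le2r$ the factor in (8) is at most $1+4\sqrt3\,(\sqrt r+r/\sqrt{s-r+1})$. For $s>2r$ it is at most $1+4\sqrt{6r}$. Together with Section 2.1, this proves the main result.

**Theorem 1.** *Let $H$ be $(r,\varepsilon)$-separable on an amenable group, and let $s\ge r$. There is a function $g$ of rank at most $s$ with*
$$
\|H-g\|_\infty\le11\,\Phi(r,s)\,\varepsilon,\qquad\Phi(r,s)=\sqrt r+\frac r{\sqrt{s-r+1}} .
$$
*For every $d$, the train (2) has ranks at most $s$ and approximates $H(x_1\cdots x_d)$ on $\Gamma^d$ with the same uniform error.*

### 2.5. FTT on a commutative group

Let $\Gamma$ be commutative, and take $k=0$ above. Then (8) bounds the error by $(1+4\sqrt{2r})\varepsilon\le7\sqrt r\,\varepsilon$. We now reduce it by adding $m$ characters.

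Put $w=h-g=K^\natural$. By (7) and Lemma 1, $w$ differs from a series $\sum c_\gamma\gamma$ by a bounded function with zero mean square, and
$$
A=\sum|c_\gamma|\le4\sqrt{2r}\,\varepsilon .
$$
Draw $m$ independent characters with probabilities $|c_\gamma|/A$. Let $S$ be the average of the corresponding functions $A(c_\gamma/|c_\gamma|)\gamma$, and let $E$ be the span of the chosen characters. If $A=0$, take $S=0$ and $E=\{0\}$.

By symmetrization and Khintchine's inequality, at each point of $b\Gamma$ the $q$th absolute moment of $S-\sum c_\gamma\gamma$ is at most $(2A\sqrt{q/m})^q$ for $q\ge2$. Take $q=8r$ and integrate over $b\Gamma$. Some realization then satisfies
$$
\|w-S\|_{8r}\le32r\varepsilon/\sqrt m. \tag{9}
$$

We keep the characters of this realization and optimize their coefficients. The finite-dimensional space $E$ is weak-* closed in $B=\ell^1(\Gamma)^*$. Hence the uniform distance from $w$ to $E$ is the supremum of $|\sum_a\nu(a)w(a)|$ over all $\nu$ that annihilate $E$ and satisfy $\sum_a|\nu(a)|\le1$. For such a $\nu$, put
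$$
K^\nu(x,y)=\sum_a\nu(a)K(ax,y).
$$
This kernel has rank at most $2r$, however large $m$ is.

By (4), $|K(x,y)-w(xy)|\le2\varepsilon$. Also $\sum_a\nu(a)S(axy)=0$, because $E$ is translation invariant. So (9) gives $\|K^\nu\|_{8r}\le(2+32r/\sqrt m)\varepsilon$. Apply the second inequality in (3) at the identity of $\Gamma$:
$$
\Big|\sum_a\nu(a)w(a)\Big|\le2\|K^\nu\|_{8r}\le(4+64r/\sqrt m)\varepsilon .
$$
Adding to $g$ a best approximation of $w$ from $E$ gives rank at most $r+m$ and error at most $(5+64r/\sqrt m)\varepsilon$.

The characters above need not be continuous. Suppose that $\Gamma=\mathbb R^\ell$, that $H$ is continuous, and that $g$ has finite rank with $\|H-g\|_\infty\le\delta$. Let $\pi(t)$ be translation on the span of the translates of $g$, a space of dimension $\operatorname{rank}g$. Since $g$ is locally bounded, so is $\pi$.

The limits of sequences $\pi(t_j)$ with $t_j\to0$ form a compact group. Let $R$ be its Haar average, a projection commuting with $\pi$. Continuity of $H$ gives $\|H-Rg\|_\infty\le\delta$. On the range of $R$ every such limit is the identity, so $\pi$ is continuous there and is a matrix exponential. Thus $Rg$ is an exponential polynomial of rank at most $\operatorname{rank}g$. We have proved the following.

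**Theorem 2.** *Let $H$ be $(r,\varepsilon)$-separable on a commutative group.*

1. *There is a function $g$ of rank at most $r$ with $\|H-g\|_\infty\le7\sqrt r\,\varepsilon$.*
2. *For every integer $m\ge1$ there is a function $g$ of rank at most $r+m$ with $\|H-g\|_\infty\le(5+64r/\sqrt m)\varepsilon$.*

*The same bounds hold for the trains (2), for all $d$. If $\Gamma=\mathbb R^\ell$ and $H$ is continuous, $g$ can be chosen to be a finite sum of polynomials multiplied by exponentials of linear forms.*

### 2.6. Optimality on permutation groups

Let $e_s(H)$ be the uniform distance from $H$ to the functions of rank at most $s$. A lower bound for FTT must also cover trains that are not of the form (2). The next lemma does this.

**Lemma 3.** *Let $\Gamma$ be finite and $\delta<e_s(H)$. For all sufficiently large $d$, every FTT with ranks at most $s$ has uniform distance greater than $\delta$ from $H(x_1\cdots x_d)$.*

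*Proof.* Let $F$ be such a train with error at most $\delta$. Give $\Gamma$ the uniform probability measure. Successive QR factorizations arrange that $\mathbb E\,G_k^*G_k=I$ for $k<d$. Then $\mathbb E\|G_d\|^2=\mathbb E|F|^2$.

Let $T_k$ be the integral operator with matrix kernel $G_k(a^{-1}b)$. For $k<d$ its squared Hilbert–Schmidt norm is at most $s$. The geometric mean of its first $s+1$ singular values is therefore at most $\sqrt{s/(s+1)}$. Products of leading singular values are submultiplicative, so
$$
\sigma_{s+1}(T_1\cdots T_d)\le\Big(\frac s{s+1}\Big)^{(d-1)/2}(\|H\|_\infty+\delta).
$$
The operator $T_1\cdots T_d$ has kernel $g_d(a^{-1}b)$, where $g_d(z)$ is the average of $F$ over the set $x_1\cdots x_d=z$. In particular, $\|H-g_d\|_\infty\le\delta$. If such trains existed for infinitely many $d$, a limit point of the $g_d$ would have rank at most $s$. This contradicts $\delta<e_s(H)$. $\square$

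Let $r\le s\le r^D$, $k=s-r$ and $n=s+2$. On the symmetric group $S_n$, let $H(x)=1$ if $x(1)=1$, and $H(x)=0$ otherwise.

The function $H-1/n$ is a matrix coefficient of the standard irreducible representation, which has dimension $n-1>s$. Since $\operatorname{rank}g=\sum_\pi\dim\pi\cdot\operatorname{rank}\hat g(\pi)$, every $g$ of rank at most $s$ is orthogonal to $H-1/n$. Such a $g$ has equal averages on $\{H=1\}$ and $\{H=0\}$. Hence $e_s(H)\ge1/2$.

On the other hand, $H(xy)$ is the entry of the identity matrix $I_n$ in position $(x^{-1}(1),y(1))$. It remains to approximate $I_n$ entrywise with rank $r$.

Suppose first that $4(k+2)\le n$. Choose a power of two $q$ with $2(k+2)\le q<4(k+2)$, and put $b=\lfloor n/q\rfloor$. The normalized Sylvester–Hadamard matrix $W$ of order $q$ has entries $\pm q^{-1/2}$ and eigenvalue $1$ of multiplicity $q/2$. Let $J_b$ be the all-ones matrix, and pad $W\otimes(J_b/b)$ with zeros to an $n\times n$ matrix $Y$. Then $\operatorname{rank}(I_n-Y)\le n-(k+2)=r$, and the entries of $Y$ have modulus at most
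$$
\varepsilon=\frac1{b\sqrt q}\le\frac{2\sqrt q}n\le\frac{4\sqrt{k+2}}r .
$$
Here $k+1\le r$, so $\varepsilon\Phi(r,s)\le8\sqrt2$.

Suppose next that $4(k+2)>n$. Then $k+1>r/6$, and $\Phi(r,s)\le4\sqrt r$. For $r$ large in terms of $D$, choose a prime $p\in(r/2,r]$; it satisfies $p>D+1$ and $p^{D+1}\ge n$. Take $n$ unit vectors $(p^{-1/2}e^{2\pi iP(t)/p})_{t\in\mathbb Z_p}$, where the $P$ are distinct polynomials of degree at most $D+1$ without constant term.

Weil's estimate [17] states that $|\sum_te^{2\pi iP(t)/p}|\le(\deg P-1)\sqrt p$ for $1\le\deg P<p$. So the Gram matrix of these vectors, which has rank at most $r$, is within $\varepsilon=D/\sqrt p$ of $I_n$. For the finitely many remaining $r$, take $L=0$ and $\varepsilon=1$.

In all cases $\varepsilon\Phi(r,s)$ is bounded in terms of $D$ alone. Lemma 3 with $\delta=1/3$ gives the following.

**Theorem 3.** *For every integer $D\ge1$ there is $c_D>0$ with this property. Whenever $1\le r\le s\le r^D$, there are $\varepsilon>0$ and an $(r,\varepsilon)$-separable function $H$ on a finite group such that, for all sufficiently large $d$, every FTT with ranks at most $s$ has uniform distance at least $c_D\Phi(r,s)\varepsilon$ from $H(x_1\cdots x_d)$.*

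### 2.7. A lower bound on the real line

We now show that even on $\mathbb R$ a constant factor is impossible without increasing the rank.

Let $m$ be a multiple of $8$, put $r=m(2m-1)$, and write $e(t)=e^{2\pi it}$. For $\omega=(\theta_1,\dots,\theta_m,z)\in(\mathbb R/\mathbb Z)^{m+1}$ and $\gamma=(j,a)$ with $1\le j\le m$ and $|a|<m$, set
$$
\chi_\gamma(\omega)=e(\theta_j+az),\qquad w_\gamma=\frac1m\Big(1-\frac{|a|}m\Big)e(-aj/m).
$$
In $W=\sum w_\gamma\chi_\gamma$, the coefficients of the $e(\theta_j)$ are shifted Fejér kernels in $z$. They are nonnegative and sum to $1$, so $|W|\le1$. For nonzero numbers $\sigma_\gamma$, define
$$
H(\omega,\omega')=\sum_\gamma w_\gamma\big(\sigma_\gamma\chi_\gamma(\omega)+\sigma_\gamma^{-1}\chi_\gamma(\omega')\big).
$$
This function is $(r,2)$-separable, because
$$
\sum_\gamma w_\gamma\big(\sigma_\gamma\chi_\gamma(\omega)+\chi_\gamma(\omega')\big)\big(\chi_\gamma(\tau)+\sigma_\gamma^{-1}\chi_\gamma(\tau')\big)=H(\omega+\tau,\omega'+\tau')+W(\omega+\tau')+W(\omega'+\tau).
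$$

Assign distinct odd primes $p_1,\dots,p_{2m+2}$ to the coordinates, taking those for $z$ and $z'$ in $[2m,8m]$. The substitution $t\mapsto(t/p_1,\dots,t/p_{2m+2})$ turns $H$ into an $(r,2)$-separable trigonometric polynomial on $\mathbb R$. The integers map onto the finite group $\Gamma=\prod\mathbb Z_{p_l}$, and a train on $\mathbb R$ restricts to a train on $\Gamma$. By Lemma 3, it suffices to bound $e_r(H)$ on $\Gamma$.

*Choice of coefficients.* A *row* is a set of characters $e(\theta_j+az)$, or $e(\theta_j'+az')$, with $j$ fixed. There are $2m$ rows. Put $k=m/4$. We claim that, for an absolute constant $\eta>0$, the $\sigma_\gamma$ can be chosen with the following property. For each row and each $k$-element set $J\subset\{|a|\le7m/8\}$, any function of the corresponding variable $z$ or $z'$ whose Fourier coefficients on $J$ equal those of $H$ in that row has mean modulus greater than $\delta=\eta/\sqrt m$.

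Take the $\sigma_\gamma$ independent, with $\log\sigma_\gamma$ uniform on $[-1,1]+i[0,2\pi]$. Both $\sigma_\gamma$ and $\sigma_\gamma^{-1}$ have planar density at most $1$. Since $|w_\gamma|\ge1/(8m)$ on $J$, the prescribed coefficient vector has density at most $(8m)^{2k}$ in $\mathbb R^{2k}$.

The coefficient vector of a function on $\mathbb Z_p$ with mean modulus at most $\delta$ lies in the convex hull of the $4p$ points $\sqrt2\,\delta\,i^l(e(-az))_{a\in J}$, where $0\le l\le3$. Each point has norm $\delta\sqrt{2k}$. Covering the hull by simplices with a vertex at the origin bounds its volume by $2^{4p}(\delta\sqrt{2k})^{2k}/(2k)!$.

The probability of failure for a given row and $J$ is thus at most $2^{32m}(31\eta)^{m/2}$. There are at most $2m\cdot4^m$ choices, so the claim holds for small $\eta$.

*Estimate of the error.* A function $g$ of rank at most $r$ on $\Gamma$ involves at most $r$ characters. In at least $2m/3$ rows it involves at most $3m/2$ characters. We may assume that at least $m/3$ of these rows belong to $\omega$, the other case being identical. In each of them, $g$ omits at least $k$ frequencies with $|a|\le7m/8$.

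Let $\varphi_j(z)$ be the average of $(H-g)e(-\theta_j)$ over all variables except $z$. By the claim, there is a point $z$ with
$$
\sum_j|\varphi_j(z)|\ge\eta\sqrt m/3. \tag{10}
$$
Fix this $z$. Let $R(\theta)$ be the average of $H-g$ over $\omega'$, and put $\beta=\|H-g\|_\infty$, the maximum over $\Gamma$. The function $R$ involves at most $3r$ characters. By Parseval's identity, the moduli of its Fourier coefficients sum to at most $\sqrt{3r}\,\beta$.

For unimodular $\zeta_j$, consider the polynomial
$$
P_\zeta(t)=\mathbb E_\theta\Big[R(\theta)\prod_j\big(1+t\operatorname{Re}(\zeta_je(-\theta_j))\big)\Big]=\sum_lb_lt^l .
$$
For $t\in[-1,1]$ the product is a probability density, so $|P_\zeta(t)|\le\beta$. Expanding the product shows that $\sum_l2^l|b_l|\le\sqrt{3r}\,\beta$. The truncation of $P_\zeta$ at degree $N=\lceil\log_2\sqrt{3r}\rceil$ is therefore bounded by $2\beta$ on $[-1,1]$. Bernstein's inequality gives $|P_\zeta'(0)|\le2N\beta$.

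Since $P_\zeta'(0)-iP_{i\zeta}'(0)=\sum_j\zeta_j\varphi_j(z)$, a suitable choice of $\zeta$ turns (10) into $\beta\ge\eta\sqrt m/(12N)$. This yields the second lower bound.

**Theorem 4.** *There is $c>0$ such that, for infinitely many $r$, some $(r,2)$-separable trigonometric polynomial $H$ on $\mathbb R$ has this property: for all sufficiently large $d$, every FTT with ranks at most $r$ has uniform distance at least $c\,r^{1/4}/\log r$ from $H(x_1+\dots+x_d)$.*

## 3. Stable quantics TT-decomposition

A vector $(v_j)_{0\le j<2^d}$ is regarded as a tensor in the binary digits of $j=j_1+2j_2+\dots+2^{d-1}j_d$. Its QTT-ranks are the TT-ranks of this tensor. The first statement is a stable counterpart of [1, Theorem 8].

**Theorem 5.** *Let $f$ be $(r,\varepsilon)$-separable on the whole real line, and let $v_j=f(a+jh)$ for $0\le j<2^d$. For all $a$, $h$ and $d$, the vector $v$ has a QTT approximation with ranks at most $r$ and entrywise error at most $7\sqrt r\,\varepsilon$. For each $m\ge1$ it also has one with ranks at most $r+m$ and entrywise error at most $(5+64r/\sqrt m)\varepsilon$.*

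*Proof.* Evaluate the trains of Theorem 2 at $x_k=a/d+2^{k-1}j_kh$. $\square$

For periodic vectors the factor $\sqrt r$ can be replaced by $O(\sqrt d)$ without increasing the rank.

**Theorem 6.** *Let $n=2^d$, and suppose that the matrix $[v_{(j+l)\bmod n}]$ is entrywise within $\varepsilon$ of a matrix of rank at most $r$. Then $v$ has a QTT approximation with ranks at most $r$, diagonal middle cores, and entrywise error at most*
$$
\min\big\{7\sqrt r,\ 1+10\sqrt{\ln(5n)}\big\}\,\varepsilon .
$$

*Proof.* Functions of rank at most $r$ on $\mathbb Z_n$ are combinations of at most $r$ characters, and these have diagonal middle cores. Theorem 2 gives the first bound.

For the second bound, assume $r<n$. Expand the approximating matrix as $L(x,y)=\sum\hat L_{\gamma\gamma'}\gamma(x)\gamma'(y)$. The corresponding matrix for $v_{x+y}$ is diagonal, so the off-diagonal part of $\hat L$ has Frobenius norm at most $\varepsilon$.

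Order the diagonal entries as $|c_1|\ge|c_2|\ge\dots$. Let $\beta_l$ be the norm of the off-diagonal part of column $l$. Then $L^\natural=\sum c_l\gamma_l$ is uniformly within $\varepsilon$ of $v$. Also $\sum\beta_l^2\le\varepsilon^2$ and, by the Eckart–Young theorem, $\sum_{l>r}|c_l|^2\le\varepsilon^2$.

Let $p_l\in[0,1]$ be the diagonal entries of the orthogonal projection onto the column space of $\hat L$. Then $\sum p_l\le r$, and the Cauchy–Schwarz inequality gives
$$
|c_l|^2\le p_l(|c_l|^2+\beta_l^2). \tag{11}
$$
Put $T=\sum_{l>r}|c_l|$. We may assume $T>0$, since otherwise $L^\natural$ is the required approximation.

Let $k$ be the largest integer in $[0,r]$ with $k|c_{r-k+1}|\le T$. For $l\le r-k$ we have $|c_l|>T/(k+1)$, and (11) gives $1-p_l\le\beta_l^2(k+1)^2/T^2$. Hence
$$
\sum_{l>r}p_l\le\sum_{l\le r}(1-p_l)\le k+\frac{\varepsilon^2(k+1)^2}{T^2}.
$$
By (11) and the Cauchy–Schwarz inequality, $T^2\le2\varepsilon^2\sum_{l>r}p_l$. Thus $X=T^2/((k+1)\varepsilon^2)$ satisfies $X\le2+2/X$, and $T\le\sqrt{3(k+1)}\,\varepsilon$.

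If $k=0$, keep the first $r$ terms of $L^\natural$. The omitted part is at most $\sqrt3\,\varepsilon$.

If $k\ge1$, keep the first $r-k$ terms. The moduli of the remaining coefficients sum to at most $2T$. Replace these terms by an average of $k$ independent samples, as in Section 2.5. Apply Hoeffding's inequality to the real and imaginary parts at all $n$ points. Some realization has uniform error at most
$$
4T\sqrt{\ln(5n)/k}\le10\sqrt{\ln(5n)}\,\varepsilon .
$$
Adding $\|v-L^\natural\|_\infty\le\varepsilon$ completes the proof. $\square$

## 4. Conclusion

On an amenable group, the uniform separation error of $H(xy)$ controls the uniform FTT error of $H(x_1\cdots x_d)$ for all $d$ at once. In this class of groups the optimal factor has order $r$ when the rank is preserved, and order $\sqrt r$ when it is doubled. On commutative groups, $O(\sqrt r)$ holds at the original rank, and a constant factor holds at rank $O(r^2)$.

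The results require (1) on the whole group, so they do not cover a function known to be separable only on a bounded interval. On infinite groups the approximant is obtained through an invariant mean, and we give no algorithm for it. On $\mathbb R$ at unchanged rank, a gap remains between the lower bound $r^{1/4}/\log r$ and the upper bound $\sqrt r$.
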